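# Convergence of Cubic Regularization for Nonconvex Optimization under KŁ Error Bound without KŁ Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang and Liang analyzed cubic-regularized Newton's method (CR) under the Kurdyka–Łojasiewicz (KŁ) property with parameter $\theta$. They also introduced the KŁ error bound, which bounds the distance to the second-order stationary set by $\kappa\|\nabla f\|^{\theta/(1-\theta)}$. We ask when this bound makes the iterates converge if the KŁ property is not assumed. Earlier results cover $\theta>\frac13$. We determine the exact thresholds under the usual separation of stationary values. For functions with Lipschitz Hessian, convergence is guaranteed if and only if $\theta>\frac14$. A Lipschitz third derivative lowers the threshold to $\frac15$, and it remains $\frac15$ for $C^\infty$ functions. For gradient descent the threshold is $\frac14$ in all these classes. In particular, there is a $C^\infty$ function on which CR converges from every initial point, while gradient descent can spiral forever towards a circle of second-order stationary points.

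## 1 Introduction

Many learning problems ask for a minimizer of a smooth nonconvex loss,

$$\min_{x\in\mathbb R^d} f(x). \tag{P}$$

A vanishing gradient is a weak certificate for such problems, so one usually aims at the second-order stationary set

$$\Omega:=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}.$$

Cubic regularization [8, 13] is the standard method for reaching it. For a parameter $M>0$, it sets $x_{k+1}=x_k+s_k$, where

$$s_k\in\operatorname*{argmin}_{s}\ \langle\nabla f(x_k),s\rangle+\tfrac12 s^\top\nabla^2f(x_k)s+\tfrac M6\|s\|^3. \tag{CR}$$

For large enough $M$, all limit points of CR lie in $\Omega$. Convergence of the whole sequence depends on the geometry of $f$ near $\Omega$. Yue, Zhou and So [16] proved quadratic convergence from the local error bound $\mathrm{dist}_\Omega(x)\le\kappa\|\nabla f(x)\|$. Zhou, Wang and Liang [17] obtained rates for every parameter $\theta$ of the KŁ property. They also extended the error bound to the family

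$$\mathrm{dist}_\Omega(x)\le\kappa\|\nabla f(x)\|^{\frac{\theta}{1-\theta}},$$

which they called the KŁ error bound.

The error bound plays different roles in these two papers. In [16] it is the hypothesis, whereas in [17] it is an intermediate step and the KŁ property is assumed throughout. For $\theta>\frac13$ this makes no difference, because the bound alone makes $\mathrm{dist}_\Omega(x_k)$ contract. For $\theta\le\frac13$ the contraction is lost, and [17] returns to the KŁ property. This leaves a natural question: *for which $\theta$ does the KŁ error bound itself force CR to converge?*

### 1.1 Our Contributions

Table 1 gives the answer. "Separation" means that $f$ is locally constant on $\Omega$. This is implicit in [17], where $f$ has a single value $f_\Omega$ on $\Omega$.

**Table 1.** Exact range of $\theta$ in which the KŁ error bound guarantees convergence of the iterates. For gradient descent we consider small constant steps and sequences with a limit point in $\Omega$.

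| objective function | gradient descent | CR |
|---|---|---|
| Lipschitz Hessian, no separation | not studied | $\theta>\frac13$ |
| Lipschitz Hessian, separation | $\theta>\frac14$ | $\theta>\frac14$ |
| $\nu$-Hölder third derivative, separation | $\theta>\frac14$ | $\theta>\frac1{4+\nu}$ |
| $C^\infty$, separation | $\theta>\frac14$ | $\theta>\frac15$ |

**Convergence without the KŁ property:** We show that the error bound implies a second-order analogue of the KŁ inequality, which involves the least eigenvalue of the Hessian. It gives finite trajectory length and explicit rates, even for some functions that have no KŁ property. The sub-linear rates are attained for functions with Lipschitz Hessian, and in every smoothness class when $\theta\le\frac14$.

**Non-convergence at the thresholds:** At each threshold in Table 1 we construct a function for which the iterates accumulate on a whole circle. For CR under separation, this happens from an open set of initial points and for every $M$.

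**Comparison with gradient descent:** Under the KŁ property, the analysis in [17] distinguishes CR from gradient descent by its rate. Under the error bound, the two methods differ in whether they converge at all.

### 1.2 Related Work

**Cubic regularization under error bounds:** The case $\theta=\frac12$ is treated in [16] and, with inexact subproblem solvers, in [15]. Liu, Pan and Qian [10] proved super-linear convergence of an inexact composite CR method under a Hölderian error bound of order greater than $\frac12$, that is, for $\theta>\frac13$. We know of no earlier convergence result for CR on nonconvex functions with non-isolated stationary points under an error bound with $\theta<\frac13$ alone.

**Error bounds and the KŁ property:** For convex functions, Hölderian growth and KŁ inequalities are equivalent [4]. The separation condition goes back to Luo and Tseng [12]. Li and Pong [9] combined it with a Lipschitzian error bound to obtain the KŁ property with $\theta=\frac12$, and Hölderian versions are discussed in [11]. Colding and Minicozzi [6, §0.2] derived the KŁ property with $\theta=\frac13$ from the corresponding error bound at an isolated critical point. Our Proposition 3 continues this use of Taylor's formula. Proposition 2 differs in that it keeps the Hessian term.

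**Non-convergence:** Smooth "Mexican hat" functions with spiraling gradient trajectories are classical [1, 7, 14]. They are flat at their limit set and satisfy no Hölderian error bound. We use such a function as the variable width of a homogeneous profile, which restores the error bound and preserves the spiral.

## 2 Preliminaries on KŁ Error Bound and CR Algorithm

We measure smoothness by a number $q\in[3,4]$. We say that $f$ has *order* $3$ if its Hessian is locally Lipschitz. It has *order* $q\in(3,4]$ if it is $C^3$ and its third derivative is locally $(q-3)$-Hölder. Every $C^4$ function has order $4$.

**Assumption 1.** The function $f$ has order $q\in[3,4]$ and compact sub-level sets.

**Assumption 2 (separation).** The restriction of $f$ to $\Omega$ is locally constant.

**Definition 1.** The function $f$ has the *KŁ property* with parameter $\theta\in(0,1)$ at $\bar x$ if $f(x)-f(\bar x)\le C\|\nabla f(x)\|^{1/(1-\theta)}$ for all $x$ near $\bar x$.

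**Definition 2.** The function $f$ satisfies the *KŁ error bound* with parameter $\theta\in(0,\frac12]$, written $\mathrm{EB}(\theta)$, if there are $\kappa,\rho>0$ such that

$$\mathrm{dist}_\Omega(x)\le\kappa\|\nabla f(x)\|^{\frac{\theta}{1-\theta}}\quad\text{whenever }\mathrm{dist}_\Omega(x)\le\rho. \tag{1}$$

The condition becomes weaker as $\theta$ decreases. In [17] it is derived from the KŁ property. We do not use that implication, which can fail at a degenerate saddle. For example, $y^3+yz^4$ has the KŁ property with $\theta=\frac13$ at its only critical point, but violates (1) along $y=z^3$.

Separation is automatic for functions whose saddle points are all strict.

**Proposition 1.** *Let Assumption 1 and $\mathrm{EB}(\theta)$ hold for some $\theta$. If every point of $\Omega$ is a local minimizer, then Assumption 2 holds.*

We use two standard facts about CR. First, by [5, Theorem 3.1], a vector $s$ solves the subproblem at $x$ if and only if

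$$(\nabla^2f(x)+\lambda I)s=-\nabla f(x),\qquad \nabla^2f(x)+\lambda I\succeq0,\qquad\lambda=\tfrac M2\|s\|. \tag{2}$$

The solution is unique if the matrix in (2) is positive definite.

Second, let $L$ be a Lipschitz constant of $\nabla^2f$ on a convex set containing the iterates, and define

$$\mu(x):=\max\Big\{\sqrt{\tfrac2{L+M}\|\nabla f(x)\|},\ -\tfrac2{2L+M}\lambda_{\min}(\nabla^2f(x))\Big\}.$$

For $M\ge L$, [13, Lemmas 4 and 5] give

$$f(x_k)-f(x_{k+1})\ge\tfrac M{12}\|s_k\|^3,\qquad \mu(x_{k+1})\le\|s_k\|. \tag{3}$$

**Notation:** We write $\bar f:=\lim_k f(x_k)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\Theta$ denotes a two-sided bound.

## 3 Convergence of CR under KŁ Error Bound

For $\theta\in(0,\frac13]$, define

$$\beta:=\frac{\min\{2q\theta,\ 1+3\theta\}}{1-\theta}. \tag{4}$$

Then $\beta\le3$, with equality only at $\theta=\frac13$. Moreover, $\beta>2$ if and only if $\theta>\frac1{q+1}$.

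**Proposition 2 (second-order KŁ inequality).** *Let Assumptions 1 and 2 hold, and assume $\mathrm{EB}(\theta)$ with $\theta\le\frac13$. Then every $\bar x\in\Omega$ has a neighborhood on which*

$$f(x)-f(\bar x)\le C\mu(x)^\beta. \tag{5}$$

Inequality (5) allows the gradient to be very small where the function gap is comparatively large, provided the Hessian has enough negative curvature there. By (3), CR cannot reach such a point with a short step. This leads to the following result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, assume $\mathrm{EB}(\theta)$, and let $M\ge L$. Then every sequence generated by CR satisfies the following.*

1. *If $\theta=\frac13$, then $f(x_k)\downarrow\bar f$ and $x_k\to\bar x\in\Omega$, both linearly.*
2. *If $\theta\in(0,\frac13)$, then $f(x_k)-\bar f=O\big(k^{-\frac\beta{3-\beta}}\big)$.*
3. *If $\theta\in(\frac1{q+1},\frac13)$, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k\to\bar x\in\Omega$ with $\|x_k-\bar x\|=O\big(k^{-\frac{\beta-2}{3-\beta}}\big)$.*

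Table 2 compares these rates with those of [17].

**Table 2.** Exponents $e$ of the sub-linear rates $O(k^{-e})$.

| hypothesis | range of $\theta$ | function value gap | variable distance |
|---|---|---|---|
| KŁ property [17] | $(0,\frac13)$ | $\frac2{1-3\theta}$ | $\frac{2\theta}{1-3\theta}$ |
| $\mathrm{EB}(\theta)$, $q=3$ | $(\frac14,\frac13)$ | $\frac{2\theta}{1-3\theta}$ | $\frac{2(4\theta-1)}{3(1-3\theta)}$ |
| $\mathrm{EB}(\theta)$, $q=4$ | $(\frac15,\frac13)$ | $\frac{1+3\theta}{2(1-3\theta)}$ | $\frac{5\theta-1}{2(1-3\theta)}$ |

One might expect each further derivative to lower the threshold again. The next theorem shows that $\frac1{q+1}$ is exact and that the improvement stops at $q=4$.

**Theorem 2.** *For every $q\in[3,4]$ there is a function $f:\mathbb R^3\to\mathbb R$ with the following properties.*

1. *It has a globally Lipschitz Hessian and satisfies Assumptions 1 and 2 and $\mathrm{EB}(\frac1{q+1})$. If $q=4$, it is $C^\infty$.*
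2. *Every point of $\Omega$ is a local minimizer.*
3. *For every $M>0$, there is a nonempty open set of initial points from which the limit points of CR form a circle.*

## 4 Other Convergence Results of CR

We next examine the tightness of the rates, the role of separation, and inexact steps.

### 4.1 Tightness of the Convergence Rates

**Theorem 3.** *Let $\theta\in(\frac1{q+1},\frac13)$, and suppose that $q=3$ or $\theta\le\frac14$. There is a function $f:\mathbb R^2\to\mathbb R$ with globally $L$-Lipschitz Hessian that satisfies Assumptions 1 and 2 and $\mathrm{EB}(\theta)$, and has the following property. For every $M\ge\max\{L,11\}$, some CR sequence satisfies*

$$f(x_k)-\bar f=\Theta\big(k^{-\frac\beta{3-\beta}}\big),\qquad\|x_k-\bar x\|=\Theta\big(k^{-\frac{\beta-2}{3-\beta}}\big).$$

Thus, for functions with Lipschitz Hessian and $\theta\in(\frac14,\frac13)$, replacing the KŁ property by the KŁ error bound multiplies the exponent of the function value rate by exactly $\theta$. We do not claim that the rates are tight when both $q>3$ and $\theta>\frac14$.

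### 4.2 Convergence without Separation

For $\theta>\frac13$, separation is known to be unnecessary. Indeed, $\|s_k\|\le C\,\mathrm{dist}_\Omega(x_k)$ by [16, Lemma 1]. With (1) and (3), this gives $\mathrm{dist}_\Omega(x_{k+1})\le C\,\mathrm{dist}_\Omega(x_k)^{2\theta/(1-\theta)}$ for large $k$, so the steps are summable [10, 17]. This range cannot be enlarged.

**Theorem 4.** *There is a function $f:\mathbb R^3\to\mathbb R$ with globally Lipschitz Hessian and compact sub-level sets that satisfies $\mathrm{EB}(\frac13)$, and for which, for every $M>0$, the limit points of some CR sequence form a circle.*

### 4.3 Extension to Inexact Cubic Regularization

Suppose that the subproblem uses approximations $g_k$ and $H_k$ satisfying

$$\|g_k-\nabla f(x_k)\|\le c_1\|s_k\|^2,\qquad\|H_k-\nabla^2f(x_k)\|\le c_2\|s_k\|.$$

Applied to the inexact model, (2) gives

$$\langle g_k,s_k\rangle+\tfrac12s_k^\top H_ks_k\le-\tfrac M4\|s_k\|^3,\qquad\|g_k+H_ks_k\|=\tfrac M2\|s_k\|^2,\qquad H_k\succeq-\tfrac M2\|s_k\|I.$$

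For $M>\frac23L+4c_1+2c_2$, Taylor's formula then yields (3) with different constants. The proof of Theorem 1 uses nothing else about the algorithm.

**Corollary 1.** *Theorem 1 holds for inexact CR if $M>\frac23L+4c_1+2c_2$.*

## 5 Comparison with Gradient Descent under KŁ Error Bound

Gradient descent with a small constant step converges whenever $f$ has the KŁ property at one of its limit points. This holds for any desingularizing function [3, Theorem 2.9]. We therefore ask when the error bound implies the ordinary KŁ property.

**Proposition 3.** *Let Assumptions 1 and 2 and $\mathrm{EB}(\theta)$ hold, and let $\bar x\in\Omega$.*

1. *If $\theta>\frac14$, then $f$ has the KŁ property at $\bar x$ with parameter $\min\{\theta,\frac{4\theta-1}{3\theta}\}$.*
2. *If $\theta>\frac1{q+1}$ and $\bar x$ is a local minimizer, then it has the KŁ property at $\bar x$ with parameter $\min\{\theta,\frac{(q+1)\theta-1}{q\theta}\}$.*

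At a degenerate saddle, no amount of smoothness lowers the threshold $\frac14$.

**Theorem 5.** *There is a $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ with globally $L$-Lipschitz Hessian that satisfies Assumptions 1 and 2 and $\mathrm{EB}(\frac14)$, and has the following properties.*

1. *For every $M\ge L$, CR converges from every initial point.*
2. *For every constant step size, the limit points of some gradient descent sequence form a circle contained in $\Omega$.*

This function fails the KŁ property on the circle for every desingularizing function. Hence item 1 cannot be obtained from a theorem that assumes the KŁ property. The sequences in item 2 start in an invariant plane and run along a ridge. The negative curvature across the ridge prevents CR from following it.

## 6 Conclusion

Under separation, the KŁ error bound can replace the KŁ property in the convergence theory of CR exactly when $\theta>\frac1{q+1}$, and smoothness beyond $q=4$ does not help. For smooth functions and $\theta\in(\frac15,\frac14]$, curvature information gives CR a convergence guarantee that gradient descent lacks. Two questions remain open: the tight rates for $q>3$ and $\theta\in(\frac14,\frac13)$, and whether gradient descent converges from almost every initial point for smooth functions with $\theta\in(\frac15,\frac14]$.

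# Supplementary Materials

We prove the positive results first. Two lemmas shared by the examples come next, followed by the examples themselves. Throughout, $\gamma:=\theta/(1-\theta)$.

## Proof of Proposition 1

For $p\in\Omega$ and $t\ge f(p)$, let $K_t(p)$ be the connected component of $\{f\le t\}$ containing $p$. It is compact and forward invariant under the gradient flow. If $t>f(p)$, it is a neighborhood of $p$.

Consider the points $w\in K_{f(p)}(p)\cap\Omega$ with $f(w)=f(p)$. They form a closed set. This set is also open in $K_{f(p)}(p)$, because nearby points of $K_{f(p)}(p)$ have the same value as the local minimizer $w$ and so are local minimizers themselves. Hence $K_{f(p)}(p)$ consists of local minimizers with value $f(p)$.

The compact connected sets $K_t(p)$ decrease to $K_{f(p)}(p)$ as $t\downarrow f(p)$. So, for $t$ slightly above $f(p)$,

$$f(p)\le f\le t\quad\text{and}\quad\mathrm{dist}_\Omega\le\rho\qquad\text{on }K_t(p). \tag{6}$$

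Fix such $p$ and $t$. For $x\in K_t(p)$, let $v(x)$ be the limit of $f$ along the gradient trajectory from $x$. This trajectory has a critical limit point $p'\in K_t(p)$. By (1) and (6), $p'\in\Omega$, and clearly $v(x)=f(p')$. For $t'$ slightly above $f(p')$, all trajectories starting near $x$ enter $K_{t'}(p')$. Applying (6) to $p'$ shows that $v$ is continuous at $x$.

The values of $v$ are local minimum values of $f$. There are only countably many of these, since each is the minimum of $f$ on a rational ball. Hence $v$ is constant on the connected set $K_t(p)$. Since $v=f$ on $\Omega\cap K_t(p)$, the claim follows. ∎

## Proof of Propositions 2 and 3

Let $x$ be close to $\bar x$, let $p$ be a nearest point of $\Omega$ to $x$, and put $h=x-p$. Since $\|p-\bar x\|\le2\|x-\bar x\|$, Assumption 2 gives $f(p)=f(\bar x)$. As $\nabla f(p)=0$, Taylor's formula gives

$$\xi(t):=f(p+th)-f(p)=\xi_2t^2+\xi_3t^3+R(t),\qquad |R|+|R'|+|R''|\le C\|h\|^q\ \text{ on }[0,2].$$

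Here $|\xi_3|\le C\|h\|^3$, and we take $\xi_3=0$ if $q=3$.

We use three quadrature rules of the classical Hermite type. The functional $\xi(1)-\frac12\xi'(1)$ vanishes on $t^2$. The functionals $\xi(1)-\frac23\xi'(1)+\frac16\xi''(1)$ and $\xi(1)-\xi'(1)+\frac14\xi(2)$ vanish on both $t^2$ and $t^3$. Therefore

$$f(x)-f(\bar x)\le\tfrac12\langle\nabla f(x),h\rangle+C\|h\|^3, \tag{7}$$

$$f(x)-f(\bar x)\le\tfrac23\langle\nabla f(x),h\rangle-\tfrac16h^\top\nabla^2f(x)h+C\|h\|^q, \tag{8}$$

$$f(x)-f(\bar x)\le\langle\nabla f(x),h\rangle-\tfrac14\big(f(p+2h)-f(\bar x)\big)+C\|h\|^q. \tag{9}$$

**Proposition 2.** Write $\mu=\mu(x)$. We have $\|\nabla f(x)\|\le C\mu^2$ and $-h^\top\nabla^2f(x)h\le C\mu\|h\|^2$. By (1), $\|h\|\le C\mu^{2\gamma}$. So (8) gives

$$f(x)-f(\bar x)\le C\big(\mu^{2+2\gamma}+\mu^{1+4\gamma}+\mu^{2q\gamma}\big).$$

Since $\gamma\le\frac12$, the smallest exponent is $\min\{1+4\gamma,2q\gamma\}=\beta$.

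**Proposition 3.** Inequalities (1) and (7) give $f(x)-f(\bar x)\le C\|\nabla f(x)\|^{\min\{1+\gamma,3\gamma\}}$. If $\bar x$ is a local minimizer, the middle term of (9) is nonpositive, and the exponent improves to $\min\{1+\gamma,q\gamma\}$. An exponent $e>1$ corresponds to the KŁ parameter $1-1/e$, which gives both items. ∎

## Proof of Theorem 1

By (3) and Assumption 1, the sequence is bounded, $s_k\to0$ and $\mu(x_k)\to0$. Its limit points therefore form a compact subset of $\Omega$ on which $f=\bar f$. Cover this set by finitely many neighborhoods from Proposition 2, and put $r_k=f(x_k)-\bar f$. For all large $k$, (3) and (5) give

$$r_{k+1}^{3/\beta}\le C\mu(x_{k+1})^3\le C\|s_k\|^3\le C(r_k-r_{k+1}). \tag{10}$$

If some $r_k$ vanishes, the sequence is eventually constant by (3). Otherwise we solve the recursion in the usual way [2, 17].

**Case 1: $\theta=\frac13$.** Here $\beta=3$, so $r_k$ decays geometrically. So does $\|s_k\|\le Cr_k^{1/3}$, which proves item 1.

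**Case 2: $\theta<\frac13$.** Put $\nu=3/\beta-1>0$. If $r_{k+1}\ge r_k/2$, then (10) gives

$$r_{k+1}^{-\nu}-r_k^{-\nu}\ge\nu r_k^{-\nu-1}(r_k-r_{k+1})\ge c.$$

If $r_{k+1}<r_k/2$, the same difference is at least $(2^\nu-1)r_0^{-\nu}$. Hence $r_k=O(k^{-1/\nu})$, which is item 2.

By Hölder's inequality and (3),

$$\sum_{j=k}^{2k-1}\|s_j\|\le k^{2/3}\Big(\frac{12r_k}M\Big)^{1/3}=O\big(k^{-\frac{\beta-2}{3-\beta}}\big).$$

If $\theta>\frac1{q+1}$, then $\beta>2$. Summing over the blocks that start at $k,2k,4k,\dots$ proves item 3. ∎

## Auxiliary Lemmas for the Examples

The first lemma allows us to construct the examples locally. Call $(f,Z)$ a *local example* for $\theta\le\frac12$ if:

- $f$ has order $q$ on a neighborhood of the set $Z$;
- all points of $Z$ are second-order stationary;
- $\mathrm{dist}_Z\le\kappa\|\nabla f\|^\gamma$ on that neighborhood.

**Lemma 1.** *Let $(f,Z)$ be a local example for $\theta$.*

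1. *If $Z$ is compact, there is a function $\tilde f$ on $\mathbb R^d$, as smooth as $f$, that equals $f$ near $Z$. It has a globally Lipschitz Hessian and satisfies Assumption 1 and $\mathrm{EB}(\theta)$. Its second-order stationary set consists of $Z$ and finitely many nondegenerate minimizers.*
2. *Suppose instead that $Z=\{(y,z):y=b(z),\ \|z\|<r_1\}$, where $z\in\mathbb R$ or $\mathbb R^2$ and $b$ is continuous, and that $f=0$ on $Z$. Let $0\le r_0<r_1$. Suppose that near the part of $Z$ with $\|z\|>r_0$ we have $f=(y-b(z))^2g$, with $b$ and $g$ smooth and $g>0$. Then there is a function $\tilde f$, as smooth as $f$, that equals $f$ near $Z\cap\{\|z\|\le r_0\}$. It has a globally Lipschitz Hessian and satisfies Assumptions 1 and 2 and $\mathrm{EB}(\theta)$. All its second-order stationary points outside $Z\cap\{\|z\|\le r_0\}$ are local minimizers.*

*Proof.* For item 1, use a cutoff to obtain a function $f_1$ that equals $f$ near $Z$ and equals $\|x\|^2$ outside a ball. The error bound excludes other critical points near $Z$, so the critical points of $f_1$ outside $Z$ form a compact set $K$.

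Take a smooth cutoff $\chi$ that equals $1$ on an open set $O\supset K$ and has compact support disjoint from $Z$. Put $\tilde f=f_1-\chi\langle v,x\rangle$. For small $v$, every critical point of $\tilde f$ outside $Z$ lies in $O$ and solves $\nabla f_1=v$. By Sard's theorem, we may choose $v$ to be a regular value of the $C^1$ map $\nabla f_1$. These critical points are then nondegenerate, and hence finite in number. At a nondegenerate minimizer the error bound holds with exponent $1$, and so also with exponent $\gamma$.

For item 2, fix $r\in(r_0,r_1)$. Complete $Z\cap\{\|z\|\le r\}$ to a compact embedded curve or surface $Z'$ without boundary, by attaching a smooth piece along its edge. Using a partition of unity, extend $y-b(z)$ to a smooth defining function $Y$ of the new piece with $\nabla Y\ne0$, and extend $g$ to a smooth positive function.

Continue $f$ as $Y^2g$. The new points are local minimizers with value $0$, and $\|\nabla f\|\ge c\,\mathrm{dist}_{Z'}$ near each of them. Now apply item 1 to $Z'$. ∎

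Next we define the spiral. For $z\in\mathbb R^2$ with $\|z\|>1$ and polar angle $\phi$, put

$$u=\frac1{\|z\|-1},\qquad\psi=u-\phi,\qquad A=-u+2\sin\psi,\qquad a=e^A.$$

Put $a=0$ on the closed unit disc. On the annulus $1<\|z\|<2$,

$$a=\Theta(e^{-u}),\qquad\|\nabla^jA\|=O(u^{2j}),\qquad\|\nabla^ja\|=O(u^{2j}a)\qquad(j\ge1). \tag{11}$$

Thus $u^ja^t\to0$ as $\|z\|\downarrow1$ for all $j,t>0$, and $a$ is $C^\infty$.

The vector field $V=(\|z\|-1)^2\partial_{\|z\|}-\partial_\phi$ satisfies $Vu=V\phi=-1$, and $\|V\|\le3$ on the annulus. Hence

$$\langle V,\nabla A\rangle=1,\qquad\|\nabla A\|\ge\tfrac13. \tag{12}$$

Define the nonempty open sets

$$S_\varepsilon:=\{z:1<\|z\|<2,\ a(z)<\varepsilon,\ \sin\psi<0\}.$$

Given $\varepsilon_0>0$, call a step $s$ at $z$ *admissible* if its angle with $-\nabla A(z)$ is at most $\varepsilon_0$ and $a(z)^4\le\|s\|\le\varepsilon_0u(z)^{-4}$.

**Lemma 2.** *There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$. An admissible step from a point of $S_\varepsilon$ ends in $S_\varepsilon$. Every sequence that starts in $S_\varepsilon$ and takes admissible steps has the unit circle as its set of limit points.*

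*Proof.* For small $\varepsilon_0$, the function $u$ is large on $S_\varepsilon$ and changes by at most a factor $2$ along an admissible step. By (11) and (12),

$$A(z+s)-A(z)\le-\tfrac12\|\nabla A\|\|s\|+Cu^4\|s\|^2\le-\tfrac1{10}\|s\|. \tag{13}$$

So $a$ decreases.

Choose the branch with $\psi(z)\in(-\pi,0)$. The change of $\psi$ along the step is

$$\Delta\psi=\langle\nabla\psi,s\rangle+O(u^3\|s\|^2),$$

and $|\Delta\psi|\le Cu^2\|s\|<\pi/6$. Hence $\psi$ can leave $(-\pi,0)$ only if it starts within $\pi/6$ of an endpoint. In that case $|2\cos\psi-1|>\frac12$. We also have

$$\nabla A=(2\cos\psi-1)\nabla\psi-\nabla\phi,\qquad\|\nabla\psi\|\ge u^2,\qquad\|\nabla\phi\|\le1.$$

So $s$ makes an angle $O(\varepsilon_0+u^{-2})$ with $(1-2\cos\psi)\nabla\psi$, and $\Delta\psi$ has the sign of $1-2\cos\psi$. This sign is negative near $0$ and positive near $-\pi$. Thus $z+s\in S_\varepsilon$.

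Along a sequence of admissible steps, (13) and $\|s\|\ge a^4$ force $a(z_k)\to0$, that is, $u_k\to\infty$. The lifted angles $\phi_k=u_k-\psi_k$ then tend to infinity, while their increments tend to zero. So every point of the unit circle is a limit point, and there are no others. ∎

## Proof of Theorem 2

**Step 1: the function.** Define

$$F(y,a)=y^2\Big((y-a)^2+\frac{a^2}{100}\Big)^{\frac{q-2}2},\qquad f(y,z)=F(y,a(z)).$$

The function $F$ is homogeneous of degree $q$ and smooth away from the origin, so it has order $q$. For $q=4$ it is a polynomial, and then $f$ is $C^\infty$. Also, $F\ge c|y|^q$ and $F(0,a)=0$.

Extend $V$ by zero to the unit disc. Euler's identity and (12) give

$$yf_y+\langle V,\nabla_zf\rangle=yF_y+aF_a=qf.$$

Therefore $\|\nabla f\|\ge c|y|^q$ for $|y|<1$ and $\|z\|<2$. So $f$, with the set of minimizers $Z=\{y=0,\ \|z\|<2\}$, is a local example with $\gamma=1/q$, that is, with $\theta=\frac1{q+1}$.

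Lemma 1(2), with $r_0=1$, gives items 1 and 2. It does not change $f$ near the unit circle in the plane $y=0$, where the rest of the proof takes place.

**Step 2: a valley.** Put $W(\eta)=F(\eta,1)$. For $\eta>0$, the derivative $W'(\eta)$ is a positive smooth multiple of

$$4(\eta-1)^2+2(q-2)\eta(\eta-1)+\tfrac1{25}.$$

This convex quadratic is negative at $0.9$ and positive at $1$. Hence there is $\eta_*\in(0.9,1)$ with $W'(\eta_*)=0$ and $W''(\eta_*)>0$.

Put $U=qW-\eta W'$, so that $U(\eta_*)>0$. Fix $\delta>0$ such that, for $|\eta-\eta_*|\le\delta$,

$$W''>0,\qquad \frac{W'}{W''}=w(\eta)(\eta-\eta_*)\ \text{ with }w(\eta)\in[\tfrac12,\tfrac32],\qquad U-2\delta|U'|>0.$$

Define the open set

$$T=\{(y,z):z\in S_\varepsilon,\ |y/a(z)-\eta_*|<\delta\}.$$

We show that CR maps $T$ into itself when $\varepsilon$ is small. Below, constants may depend on $M$ and $\delta$, and $o(1)$ terms tend to zero uniformly on $T$ as $\varepsilon\to0$.

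**Step 3: the step in $z$ is admissible.** Let $s=(s_y,s_z)$ be a CR step at a point of $T$, and put $\eta=y/a$. Since $f=a^qW(y/a)$, equation (2) reads

$$(a^{q-2}W''+\lambda)s_y=-a^{q-1}\big(W'+U'\langle\nabla A,s_z\rangle\big), \tag{14}$$

$$(\nabla_z^2f+\lambda I)s_z=-a^q\big(U+U's_y/a\big)\nabla A. \tag{15}$$

By (11), we have $\|\nabla_z^2f\|=O(u^4a^q)$, $\|\nabla f\|=O(a^2)$ and $\|\nabla^2f\|=O(a)$. Since $\frac M2\|s\|^2\le\|\nabla f\|+\|\nabla^2f\|\|s\|$, it follows that $\|s\|=O(a)$.

Put $\tau=a^{q-2}W''/(a^{q-2}W''+\lambda)\in(0,1]$. Then (14) gives

$$s_y/a=-\tau w(\eta)(\eta-\eta_*)+O(u^2\|s_z\|). \tag{16}$$

In particular $|s_y/a|\le2\delta$, so the factor $U+U's_y/a$ lies between two positive constants. Taking norms in (15) and using (12), we obtain

$$ca^q\le\tfrac M2\|s\|^2+Cu^4a^q\|s\|.$$

As $u^4\|s\|=o(1)$, this gives $\lambda\ge ca^{q/2}$, and hence $\|\nabla_z^2f\|=o(\lambda)$. By (15), the angle between $s_z$ and $-\nabla A$ is $o(1)$, and

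$$ca^q\le\lambda\|s_z\|\le Cu^2a^q. \tag{17}$$

Since $\lambda=O(a)$, we get $ca^{q-1}\le\|s_z\|\le Ca$. So $s_z$ is admissible for small $\varepsilon$.

**Step 4: the iterate stays in the valley.** We have $a(z)/a(z+s_z)=1+O(u^2\|s_z\|)$. By (16), the new ratio $\eta_+=(y+s_y)/a(z+s_z)$ satisfies

$$\eta_+-\eta_*=(1-\tau w(\eta))(\eta-\eta_*)+O(u^2\|s_z\|).$$

Here $|1-\tau w(\eta)|\le1-\tau/2$. By (17),

$$\frac{u^2\|s_z\|}\tau=u^2\|s_z\|+\frac{u^2\lambda\|s_z\|}{a^{q-2}W''}=O(u^2a+u^4a^2)=o(1).$$

Thus $|\eta_+-\eta_*|\le(1-\tau/2)\delta+o(1)\tau<\delta$.

By Lemma 2, the set $T$ is invariant, and for every CR sequence starting in $T$ the points $z_k$ accumulate on the whole unit circle. Finally, $y_k=O(a(z_k))\to0$. ∎

## Proof of Theorem 3

Put $N=1/\gamma\in(2,q)$ and $l=\beta/(\beta-2)>3$. Then $\beta=\min\{2q/N,\ 1+4/N\}$. In this proof $z$ is a small real number and $a=|z|^m$, with $m$ chosen below. In each case we construct a local example with

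$$Z=\{y=a\},\qquad f(0,z)=|z|^l,\qquad f_y(0,z)=0.$$

For the error bound it suffices to show $\|\nabla f\|\ge c|y-a|^N$. Lemma 1(2), with $r_0=0$, then gives the global function.

**Case 1: $\beta=2q/N$.** The hypothesis gives $N\ge q-1$. So $m:=1/(q-N)\ge1$, and $l=qm$. Choose a smooth function $W$ that is positive except at $1$, and satisfies

$$W(\eta)=1+\eta^2\ \text{ near }0,\qquad W(\eta)=(\eta-1)^2\ \text{ near }1,\qquad W(\eta)=|\eta|^q\ \text{ for }|\eta|\ge2.$$

Put $f=a^qW(y/a)$, with $f(y,0)=|y|^q$. This function is smooth away from the origin, and $f(t^my,tz)=t^{qm}f(y,z)$ for $t>0$.

Let $R=|y|+|z|^m$, which is Lipschitz near the origin. By the scaling relation and $m\ge1$, the derivatives of $f$ of order $j$ are $O(R^{q-j})$. For $q=3$, this shows that $f$ has order $3$. For $q>3$, we compare the third derivatives at two points $x$ and $x'$. If $\|x-x'\|\le cR(x)$, use the bound with $j=4$ on the segment between them. Otherwise use the bound with $j=3$ at both points. In either case the difference is $O(\|x-x'\|^{q-3})$, so $f$ has order $q$.

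Where $y/a$ is near $1$,

$$|f_y|=2a^{q-2}|y-a|\ge c|y-a|^{q-1}\ge c|y-a|^N.$$

Elsewhere $f\ge cR^q$. The identity $myf_y+zf_z=qmf$ then gives $\|\nabla f\|\ge cR^{q-1/m}=cR^N\ge c|y-a|^N$.

**Case 2: $\beta=1+4/N<2q/N$.** This case does not occur for $q=3$, so $N\in[3,4)$. Put $m=2/(4-N)\ge2$, so that $l=4m-1$, and put $D=|z|^{m-1}$.

Choose a smooth function $G$ with $G'>0$ away from $0$, such that $G(\eta)=2\eta^3$ for $|\eta|\le1$ and $G(\eta)=2\eta^3|\eta|$ for $|\eta|\ge2$. Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $\eta=y/D$, define

$$f(y,z)=D^4\Big(G(\eta)+\chi(\eta)\big(|z|^3-3|z|\eta^2\big)\Big),\qquad f(y,0)=2y^3|y|.$$

This function is smooth away from the origin. Since $|z|\ge D$, its derivatives of order $j\le4$ are $O((|y|+D)^{4-j})$. Hence it has order $4$, and therefore also order $q$. For $|y|\le D$, it equals $D(y-a)^2(2y+a)$, so the points of $Z$ are second-order stationary.

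We check the error bound in three regions, recalling that $N\ge3$.

- If $|y|\ge D$, then for small $z$ we have $|f_y|\ge c|y|^3\ge c|y-a|^3$.
- If $a/4\le|y|\le D$, then $|f_y|=6D|y||y-a|\ge c|y-a|^3$.
- If $|y|<a/4$, then $f\ge c|z|^l$ and $myf_y+zf_z=lf$. So $\|\nabla f\|\ge c|z|^{l-1}=ca^N\ge c|y-a|^N$.

**The CR sequence.** In both cases, the Hessian at $(0,z)$ is diagonal. For small $z>0$, let $\sigma>0$ solve

$$\tfrac M2\sigma^2+l(l-1)z^{l-2}\sigma=lz^{l-1}.$$

Since $l>3$, we have $\sigma=(1+o(1))\sqrt{2l/M}\,z^{(l-1)/2}=o(z)$. By (2), the vector $(0,-\sigma)$ is the unique CR step provided that $f_{yy}+M\sigma/2>0$.

In Case 1 this holds because $f_{yy}>0$. In Case 2, $f_{yy}=-6z^{2m-1}$ and $M\sigma/2=(1+o(1))\sqrt{Ml/2}\,z^{2m-1}$. The condition then holds because $Ml/2\ge77/2>36$.

So CR started at $(0,z_0)$, with $z_0>0$ small, stays on the half-line $y=0$, $z>0$, and $z_k\downarrow0$. The increments of $z_k^{-(l-3)/2}$ tend to a positive constant. Hence $z_k=\Theta(k^{-2/(l-3)})$ and $f(x_k)=z_k^l$. Finally, $\frac2{l-3}=\frac{\beta-2}{3-\beta}$ and $\frac{2l}{l-3}=\frac\beta{3-\beta}$. ∎

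## Proof of Theorem 4

Let $a$ again be the spiral function of (11), and put $g(y,z)=|y|^3+a(z)$. We insert stationary points close to the plane $y=0$, without changing the gradient or the Hessian on that plane.

**Step 1: the balls.** Put $b(z)=\|\nabla a(z)\|^{1/2}$. By (11) and (12),

$$c\sqrt a\le b\le Cu\sqrt a,\qquad\|\nabla^2a\|=o(b)\quad\text{as }\|z\|\downarrow1. \tag{18}$$

Fix a small $r>0$, and let $P=\{(b(z),z):1<\|z\|\le1+r\}$. For $p\in P$, write $b_p$ for its first coordinate. Let $B_p$ be the open ball with center $p$ and radius $\delta b_p$, where $\delta\le\frac13$ is chosen below.

On $B_p$, the functions $a$ and $u$ vary by bounded factors, so $\|\nabla^2g\|\le Cb_p$. Also, $\|\nabla g(p)\|=\sqrt{10}\,b_p^2$. Hence, with $C$ independent of $\delta$,

$$\|\nabla g(x)-\nabla g(p)\|\le C\delta\|\nabla g(p)\|\qquad(x\in B_p). \tag{19}$$

Choose a maximal set $P'\subset P$ whose balls are pairwise disjoint. By maximality, each $p\in P$ has some $p'\in P'$ with

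$$\|p-p'\|\le\delta(b_p+b_{p'})\le\delta(2b_p+\|p-p'\|),$$

and so $\|p-p'\|\le b_p$. The set $P'$ accumulates only on the unit circle in the plane $y=0$. Thus $Z=P'\cup\{y=0,\ \|z\|\le1\}$ is compact.

**Step 2: the function.** Let $\chi$ be smooth and nondecreasing on $[0,\infty)$, with $\chi(t)=t^2$ near $0$ and $\chi(t)=1$ for $t\ge\frac12$. Put $f=g$ outside the balls $B_p$, $p\in P'$. Inside each of them, put

$$f(x)=g(p)+\chi(t)\big(g(x)-g(p)\big),\qquad t=\frac{\|x-p\|}{\delta b_p}.$$

The modifications have disjoint supports, and their derivatives of order $j\le3$ are $O(b_p^{3-j})$. Their sum therefore converges in $C^2$ and has a Lipschitz Hessian. The gradient and the Hessian of $f$ vanish on $Z$.

**Step 3: the error bound.** For $x\in B_p\setminus\{p\}$, put $v=\nabla g(p)/\|\nabla g(p)\|$ and $e=(x-p)/\|x-p\|$. By (19),

$$\langle\nabla f(x),v\rangle\ge\|\nabla g(p)\|\Big((1-C\delta)\chi(t)+t\chi'(t)\big(\langle e,v\rangle^2-C\delta\big)\Big).$$

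Since $0\le t\chi'\le C\chi$, we can fix $\delta$ so small that the right side is at least $\frac12\|\nabla g(p)\|\chi(t)\ge c\|x-p\|^2$.

Outside the balls, for $\|z\|<1+r$, Step 1 gives

$$\mathrm{dist}_Z(y,z)\le|y|+2b(z)\le C\|\nabla f(y,z)\|^{1/2}.$$

Thus $(f,Z)$ is a local example for $\theta=\frac13$, and Lemma 1(1) applies.

**Step 4: the CR sequence.** At a point $(0,z)$ with $z\in S_\varepsilon$, equation (2) becomes

$$\lambda s_y=0,\qquad(\nabla^2a+\lambda I)s_z=-a\nabla A.$$

Hence $s_y=0$ and, by (18), $\frac M2\|s\|^2=b^2+o(b)\|s\|$. It follows that $\|s\|=\Theta(b)$ and $\|\nabla^2a\|=o(\lambda)$. So $s_z$ is admissible for small $\varepsilon$, and Lemma 2 completes the proof. ∎

## Proof of Theorem 5

With the spiral function $a=a(z)$, put

$$f(y,z)=(y-a)^2(2y+a)=2y^3-3ay^2+a^3.$$

This function is $C^\infty$, and

$$f_y=6y(y-a),\qquad\nabla_zf=3(a^2-y^2)\nabla a.$$

On $Z=\{y=a(z),\ \|z\|<2\}$, both $f$ and $\nabla f$ vanish. The Hessian there equals $6a\,nn^\top\succeq0$, where $n=\nabla(y-a)$.

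If $|y|\ge a/2$, then $|y-a|\le3|y|$, so $|f_y|\ge2|y-a|^2$. If $|y|<a/2$, then (12) gives $\|\nabla_zf\|\ge\frac34a^3\ge c|y-a|^3$. Hence $(f,Z)$ is a local example with $\gamma=\frac13$, that is, with $\theta=\frac14$. Extend it by Lemma 1(2), with $r_0=1$.

Item 1 follows from Theorem 1 with $q=4$, because $\frac14>\frac15$.

For item 2, let $\alpha>0$ be the step size. At a point $(0,z)$ with $z\in S_\varepsilon$, the gradient step is $(0,-3\alpha a^3\nabla A)$. By (11) and (12), its second component is admissible when $\varepsilon$ is small. By Lemma 2, the limit points of the resulting sequence form the unit circle in the plane $y=0$, which lies in $\Omega$. ∎
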